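# The Optimal Regret Bound against the Best Preconditioner in an Arbitrary Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

*Yong, Sun and Zhang stated a regret bound for preconditioners constrained to a cone. Their bound measures the target weight by a Euclidean distance, so it cannot reward a preconditioner that suits the target. In this paper, we replace this distance by the norm of the preconditioner itself, and optimize the resulting bound over the cone in hindsight. We attach to every cone a geometric quantity κ, its capacity, and give an algorithm that attains the optimized bound within a factor of about √(2κ), up to explicit dampening and additive terms. No convexity, algebraic structure or monotonicity is required. A lower bound shows that, for small dampening, our factor is optimal for each individual cone up to a universal constant. Its leading constant is also optimal when κ dominates a logarithmic term. We then evaluate κ for the common constraints. For the block-diagonal Kronecker-factorized cone, it is governed by the largest sum of the input and output widths of a layer.*

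## 1. Introduction

Adaptive gradient methods [2, 3] choose a preconditioner from the observed gradients. Gupta *et al.* [4] derived several of them by optimizing over a set of admissible matrices. Yong *et al.* [1] considered an arbitrary cone Ψ and stated a regret bound in terms of the minimum of a guide function over Ψ. Xie *et al.* [5] obtained a sharper bound for well-structured cones, which come from matrix algebras. Jiang *et al.* [6] recently matched the one-sided Shampoo guarantee without quadratic projections.

A stronger goal is to match, for each target weight, the bound of the preconditioner that is best for that target. Parameter-free methods do so with a logarithmic loss for diagonal matrices, and with a loss of order √d, up to logarithms, for all d × d matrices [7, 8]. Finite lists of norms or directions can be combined at a logarithmic cost [9, 10, 11]. For full matrices, the factor √d is necessary [12], and lower bounds for the related self-normalized martingales are given in [13, 14]. These results, however, do not determine the loss for a general cone.

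We determine this loss for every cone. Our algorithm minimizes the guide function jointly over a weight direction and a preconditioner. The trace penalty is replaced by a regularizer fitted to the cone, and the smallest possible range of this regularizer is the capacity. **Theorem 1** bounds the regret by the capacity, while retaining the bound of [1] up to a constant. **Theorem 2** shows that no algorithm has a better dependence on the cone. **Theorem 3** computes the capacity from packing numbers.

Several ingredients are borrowed. The duality between regularizers and martingales goes back to Pisier [15], and was developed for online learning in [16, 17]. Choosing betting fractions by an inner learner follows [7, 18]. The improper mixture of learning rates follows the idea of Squint [19], and the gradient clipping is from [20]. The lower estimate in Theorem 3 is a discrete form of stochastic localization [21].

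Our results concern regret only. The algorithm aggregates infinitely many learners, its update is not a single preconditioned gradient step, and we do not claim an efficient implementation.

**Notation system.** We write ‖x‖ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The symbol ⪯ denotes the positive semidefinite (PSD) order, and $P_\epsilon=P+\epsilon^2I$. Logarithms are natural, and $\log_+x=\log\max(x,1)$. The relation ≍ means equality up to universal constant factors. A cone Ψ is a nonempty set of positive definite d × d matrices that is closed under positive scaling.

## 2. Background

### 2.1. Online Convex Optimization

In iteration t, the learner chooses $w_t\in\mathbb R^d$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $w_t$. We place the origin at the initial weight. The regret against a target $\hat w$ satisfies

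$$R_T(\hat w)=\sum_{t=1}^T\big(f_t(w_t)-f_t(\hat w)\big)\le\sum_{t=1}^T\langle g_t,w_t-\hat w\rangle. \tag{1}$$

The target is arbitrary, and may be the minimizer of the total loss. We set

$$M_T=\sum_{t=1}^Tg_tg_t^\top,\qquad G_T=\sqrt{\mathrm{Tr}\,M_T},\qquad D=\max_{t\le T}\|w_t-\hat w\|.$$

### 2.2. Regret Bound of Preconditioned Gradient

The guide function of [1] is $F_T(H)=\langle M_T,H^{-1}\rangle$. Theorem 1 of [1] states that mirror descent with the rescaled minimizers of this function satisfies

$$R_T(\hat w)\le\Big(\frac{D^2}{2\eta}+\eta\Big)C_T,\qquad C_T^2=\inf_{S\in\Psi,\ \mathrm{Tr}S\le1}F_T(S). \tag{2}$$

The mirror descent lemma quoted there assumes increasing preconditioners, and minimizers of this type need not increase for the Kronecker cone [5]. We therefore use Eq. (2) only as a benchmark. For well-structured cones, [5] proves such a bound with D measured in the smaller norm $\|w\|_\Psi=\sup\{\|w\|_S:S\in\Psi,\ \mathrm{Tr}S\le1\}$.

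A fixed preconditioner H has the standard bound $\|\hat w\|_H^2/(2\eta)+\eta F_T(H)/2$. Choosing both η and H in hindsight gives the left side of

$$\inf_{H\in\Psi}\|\hat w\|_H\sqrt{F_T(H)}\ \le\ \|\hat w\|_\Psi\,C_T\ \le\ D\,C_T. \tag{3}$$

Our aim is to compete with this smallest quantity.

## 3. An Optimal Regret Bound for Constrained Preconditioners

### 3.1. The General Regret Bound

For $0<\epsilon\le1$, define the dampened guide function and the scale of a pair (w, H) by

$$F_T^\epsilon(H)=\langle M_T+\epsilon^2G_T^2I,\ H^{-1}\rangle,\qquad r(w,H)=\|w\|_H\sqrt{\mathrm{Tr}H^{-1}}.$$

Let $\mathcal P=\{H^{-1}/\mathrm{Tr}H^{-1}:H\in\Psi\}$. We collect directions and preconditioners in the compact convex set

$$\mathcal K=\overline{\mathrm{conv}}\,\{(u,P):P\in\mathcal P,\ uu^\top\preceq P\}.$$

Every $(u,P)\in\mathcal K$ satisfies $uu^\top\preceq P$, $\mathrm{Tr}P=1$ and $(-u,P)\in\mathcal K$.

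**Definition 1** *A bounded function $\phi:\mathcal K\to[0,\infty)$ is an ε-regularizer if*

$$\frac{\phi(u+v,P+A)+\phi(u-v,P-A)}2-\phi(u,P)\ \ge\ \frac12\,v^\top P_\epsilon^{-1}v \tag{4}$$

*whenever $(u+v,P+A)$ and $(u-v,P-A)$ lie in $\mathcal K$. The capacity $\kappa_\Psi(\epsilon)$ is the infimum of $\sup\phi$ over all ε-regularizers.*

The choice $\phi=\|u\|^2/(2\epsilon^2)$ shows that the capacity is finite.

The capacity also has a dual description. A *dyadic martingale* is a finite sequence $z_t=(u_t,P_t)\in\mathcal K$ with deterministic $z_0$ and increments $\xi_t\Delta_t(\xi_1,\dots,\xi_{t-1})$, where the $\xi_t$ are independent fair signs. Its *energy* is

$$\mathcal E=\frac12\,\mathbb E\sum_t(u_t-u_{t-1})^\top(P_{t-1})_\epsilon^{-1}(u_t-u_{t-1}).$$

**Lemma 1** *The capacity is the supremum of the energies of dyadic martingales. For any τ > 0, the supremum is unchanged if we require $\|u_t-u_{t-1}\|\le\tau$. The infimum in Definition 1 is attained by a lower semicontinuous regularizer that is even in u.*

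We can now state the main result. The algorithm is given in Section 4, and all proofs are in the **supplementary materials** below.

**Theorem 1** *Let Ψ be any cone, and run Algorithm 1 with η > 0, $\delta\in(0,\frac12]$ and $h_0\ge0$. Let $h_T=\max(h_0,\|g_1\|,\dots,\|g_T\|)$. Simultaneously for all T, $\hat w$, $H\in\Psi$ and $\epsilon=2^{-k}$ with k = 1, 2, …,*

$$R_T(\hat w)\le(1+3\delta)\sqrt{2\Gamma}\;\|\hat w\|_H\sqrt{F_T^\epsilon(H)}+\eta G_T+\frac{2r\Gamma}{\delta\epsilon}h_T+D(h_T-h_0), \tag{5}$$

*where $r=r(\hat w,H)$ and*

$$\Gamma=\kappa_\Psi(\epsilon)+1+\frac1\delta\log_+\frac{4(k+2)^2r}{\delta^2\eta}.$$

*If $h_0=0$, the same run also satisfies, with $c_\delta$ depending only on δ,*

$$R_T(\hat w)\le c_\delta\Big(\frac{D^2}{2\eta}+\eta\Big)G_T\le c_\delta\Big(\frac{D^2}{2\eta}+\eta\Big)C_T. \tag{6}$$

Eq. (6) shows that at most a constant factor is lost against Eq. (2). The gain is in Eq. (5), where H may depend on the target and Γ does not depend on T. If $h_0$ bounds the gradient norms, D disappears and the third term is independent of T. Dampening adds at most $r\epsilon G_T$ to $\|\hat w\|_H\sqrt{F_T(H)}$, and ε is also chosen in hindsight.

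To state optimality, fix $r,\eta,\epsilon>0$. Call $\rho\ge0$ *attainable* if some algorithm, possibly randomized, and some constant K independent of T guarantee

$$\mathbb E R_T(w)\le\rho\,\|w\|_H\sqrt{F_T^\epsilon(H)}+\eta G_T+K. \tag{7}$$

This is required for all T, all fixed sequences of linear losses with $\|g_t\|\le1$, and all $H\in\Psi$ and w with $r(w,H)\le r$. Let ρ\* be the infimum of the attainable factors. Theorem 1 with $h_0=1$ gives $\rho^*\le(1+3\delta)\sqrt{2\Gamma}$.

**Theorem 2** *For every cone Ψ,*

$$\rho^*\ge\sqrt{2\kappa_\Psi(\epsilon)}-\frac{\eta}{r\epsilon}.$$

*If $\epsilon^2\le1/d$, then also $\rho^*\ge\sqrt{\log_+\big(r/(2\eta\sqrt d)\big)}-\sqrt2$.*

**Corollary 1** *Let $\epsilon=2^{-k}$ with k ≥ 1. For every cone, if $\epsilon^2\le1/d$ and $r/\eta\ge100/\epsilon^2$, then*

$$\rho^*\asymp\sqrt{\kappa_\Psi(\epsilon)+\log(r/\eta)}. \tag{8}$$

*Along any sequence of cones and parameters with $r/\eta\ge1/\epsilon$ and $\kappa_\Psi(\epsilon)/\log(r/\eta)\to\infty$, we have $\rho^*=(1+o(1))\sqrt{2\kappa_\Psi(\epsilon)}$.*

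It remains to evaluate the capacity. For unit vectors, let $\mathrm{dist}(v,v')=\sqrt{1-\langle v,v'\rangle^2}$. This is the operator norm of $vv^\top-v'v'^\top$, so it is a metric on lines. Let $N(V,\beta)$ be the largest size of a subset of V whose pairwise distances exceed β.

**Theorem 3** *Let V be a nonempty compact set of unit vectors, and let 0 < γ < 1.*

*(a) Suppose that every $H^{-1}$ with $H\in\Psi$ is a nonnegative combination of matrices $vv^\top$ with $v\in V$. Then*

$$\kappa_\Psi(\epsilon)\le(1+\gamma)\Big[\log N(V,\epsilon)+\log\Big(1+\frac2\gamma\log\frac2{\gamma\epsilon}\Big)+4\Big].$$

*(b) Suppose that V lies in the range of an orthogonal projection Π. Suppose also that, for some p > 0, each $v\in V$ has a matrix $P_v\in\overline{\mathcal P}$ with $P_v\Pi=p\,vv^\top$. Then*

$$\kappa_\Psi(\epsilon)\ge(1-2\gamma)\log N\Big(V,\frac{2\epsilon}\gamma\sqrt{\frac dp}\Big)-\log2.$$

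Suppose that both parts apply, possibly to different sets, with $\log N(V,\beta)=(s+o(1))\log(1/\beta)$. Letting ε → 0 and then γ → 0 gives

$$\kappa_\Psi(\epsilon)=(s+o(1))\log(1/\epsilon). \tag{9}$$

We then call s the *exponent* of the cone.

### 3.2. Layer-wise Block-diagonal Constraint

Let Ψ consist of block-diagonal matrices whose L blocks range independently over cones $\Psi_1,\dots,\Psi_L$. Scaling all other blocks of H to infinity embeds the set $\mathcal K$ of one layer into that of Ψ. Hence

$$\kappa_\Psi(\epsilon)\ge\max_l\kappa_{\Psi_l}(\epsilon). \tag{10}$$

Conversely, if $V_l$ satisfies part (a) for $\Psi_l$, then their union V satisfies it for Ψ, and

$$\log N(V,\epsilon)\le\log L+\max_l\log N(V_l,\epsilon). \tag{11}$$

Thus depth enters the upper bound only through log L.

### 3.3. Kronecker-factorized Constraint

For a layer of shape $n_1\times\dots\times n_q$ with all $n_i\ge2$, let Ψ consist of the products $H_1\otimes\dots\otimes H_q$ of positive definite matrices.

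**Lemma 2** *The set V of tensor products of unit vectors satisfies both parts of Theorem 3, with Π = I and p = 1. For $s=\sum_i(n_i-1)$ and $0<\beta\le1$,*

$$(2\beta)^{-s}\le N(V,\beta)\le(24\sqrt q/\beta)^s.$$

Together with Section 3.2, this determines the capacity of the cone from which AdaBK [1] is derived.

**Corollary 2** *Let Ψ be the block-diagonal Kronecker-factorized cone for layers of shapes $m_l\times n_l$, with $m_l,n_l\ge2$. Its exponent is*

$$s=\max_l\,(m_l+n_l-2).$$

*Moreover, $\kappa_\Psi(\epsilon)\asymp s\log(1/\epsilon)$ whenever $\epsilon\le1/(1024d)$.*

The full-matrix bounds [7, 8] involve the total dimension $d=\sum_lm_ln_l$ in place of s.

### 3.4. Other Constraints

Table 1 lists the exponents of further cones. They are not determined by the number of parameters. Tridiagonal matrices have only 2d − 1 parameters but the same exponent as full matrices, whereas matrices with a tridiagonal inverse have exponent 1.

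Table 1. The exponent s in Eq. (9).

| Constraint | s |
|---|---|
| H diagonal | 0 |
| $H^{-1}$ banded, with half-bandwidth b < d | b |
| H = cI + A, with A PSD of rank at most ℓ < d | ℓ |
| $H=A\otimes I_n$, with A of size m × m | m − 1 |
| $H=H_1\otimes\dots\otimes H_q$ | $\sum_i(n_i-1)$ |
| H tridiagonal, or H unconstrained | d − 1 |

## 4. Detailed Construction

**Levels and Learning Rates.** Level k ≥ 1 uses $\epsilon_k=2^{-k}$, the set $\mathcal K_k=\mathcal K$, and the optimal regularizer $\phi_k$ of Lemma 1. Level 0 is Euclidean, with $\epsilon_0=1$, $\mathcal K_0=\{(u,0):\|u\|\le1\}$ and $\phi_0=\|u\|^2/2$. At every level, Eq. (4) holds, $\|u\|\le1$, and $uu^\top\preceq P_{\epsilon_k}\preceq2I$. We keep one learner for each level and each learning rate $\lambda\in\{(1+\delta)^j:j\in\mathbb Z\}$.

**Gradient Clipping.** The learners receive $\bar g_t=(h_{t-1}/h_t)g_t$, with $\bar g_t=0$ if $h_t=0$. A learner (k, λ) is *active* in iteration t if $\lambda h_{t-1}\le\delta\epsilon_k$. Once inactive, it stays inactive and its state is frozen.

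**Joint Minimization.** Let $\alpha=\frac12+2\delta$ and $\psi_k(u,P)=\phi_k(u,P)+\|P\|_F^2$. Each learner minimizes

$$J_t^{k,\lambda}(u,P)=\psi_k(u,P)+\lambda\sum_{i\le t}\langle\bar g_i,u\rangle+\alpha\lambda^2\sum_{i\le t}\bar g_i^\top P_{\epsilon_k}\bar g_i \tag{12}$$

over $\mathcal K_k$. The last sum is the dampened guide function of the clipped gradients. Minimizers exist by compactness and lower semicontinuity.

**Aggregation.** Each learner has a wealth, initially $W_0^{k,\lambda}=1$. Level k has weight $\pi_k=1/((k+1)(k+2))$, so that $\sum_{k\ge0}\pi_k=1$.

**Algorithm 1:** Joint Learning of Weights and Preconditioners

**Input:** Ψ, η, δ, $h_0$. **For** t = 1, 2, … **do**

1. For each active learner, choose $(u_t^{k,\lambda},P_t^{k,\lambda})\in\arg\min J_{t-1}^{k,\lambda}$.
2. Play $w_t=\frac{\eta\delta^2}4\sum_{\text{active}}\pi_kW_{t-1}^{k,\lambda}u_t^{k,\lambda}$.
3. Receive $g_t$, and compute $h_t$ and $\bar g_t$.
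4. For the same learners, set $W_t^{k,\lambda}=W_{t-1}^{k,\lambda}\big(1-\delta\lambda\langle\bar g_t,u_t^{k,\lambda}\rangle\big)$.

The analysis rests on the following property of a single learner.

**Lemma 3** *If learner (k, λ) is active in iterations 1, …, n, then for every $z\in\mathcal K_k$,*

$$-\delta^{-1}\log W_n^{k,\lambda}\le J_n^{k,\lambda}(z)-\min\psi_k.$$

## 5. Comparison of Regret Bounds

We compare the guarantees on one n × n layer with the Kronecker cone. Let $\hat w=a\otimes b$, where a and b have entries $\pm n^{-1/2}$. Take linear losses whose gradients cycle τ times, with arbitrary signs, through $\hat w/n$ and an orthonormal basis of $\hat w^\perp$. Then

$$M_T=\tau(I-\hat w\hat w^\top)+\tau n^{-2}\hat w\hat w^\top.$$

Run Algorithm 1 with $h_0=1$, δ = 1/2 and $\eta=n^{-2}$. In Eq. (5), take

$$H^{-1}=(aa^\top+n^{-3}I)\otimes(bb^\top+n^{-3}I)$$

and the largest $\epsilon=2^{-k}\le1/(1024n^2)$. Then $\|\hat w\|_H\le1$, $r\le2$, $G_T\le n\sqrt\tau$ and $F_T^\epsilon(H)=O(\tau/n^2)$. Corollary 2 gives Γ = O(n log n). Table 2 shows a gain of order $\sqrt{n/\log n}$ over the best of the other listed guarantees.

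Table 2. Order of the coefficient of $\sqrt\tau$. For earlier bounds, logarithms are omitted and distances are replaced by the corresponding norm of $\hat w$.

| Bound | Coefficient |
|---|---|
| $DC_T$ [1] | $n^2$ |
| One-sided Shampoo [5, 6] | $n^{3/2}$ |
| Euclidean or coordinate-wise parameter-free [7] | $n$ |
| $(\hat w^\top M_T^{1/2}\hat w\cdot\mathrm{Tr}M_T^{1/2})^{1/2}$ [8] | $n^{1/2}$ |
| $(d\,\hat w^\top M_T\hat w)^{1/2}$ [7, 8] | $1$ |
| Theorem 1 | $O(\sqrt{\log n/n})$ |

On other sequences, a specialized bound such as that of [5] can be smaller than Eq. (5). The optimality in Corollary 1 concerns the factor that holds over all sequences and targets.

## 6. Conclusion

This work strengthened the cone-constrained regret bound of [1] to a bound against the best preconditioner for each target. For every cone, the optimal factor was characterized by the capacity, through matching upper and lower bounds. The leading term of the capacity was computed for block-diagonal, Kronecker-factorized, banded and low-rank constraints. Whether the optimal factor for the Kronecker cone can be attained in polynomial time is left open.

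## Supplementary Materials

### A. Proof of Lemma 1

Summing Eq. (4) along a dyadic martingale gives $\mathcal E\le\sup\phi$. Hence every energy is at most $\kappa_\Psi(\epsilon)$.

Let B(z) be the supremum of the energies of martingales that start at z and whose u-steps have norm at most τ. It is bounded and even in u. Let z = (u, P) and Δ = (v, A), with $z\pm\Delta\in\mathcal K$. If $\|v\|\le\tau$, taking one step and continuing nearly optimally gives

$$2B(z)-B(z+\Delta)-B(z-\Delta)\ge v^\top P_\epsilon^{-1}v. \tag{13}$$

For a general v, choose a positive integer $n\ge\|v\|/\tau$ and put $b_i=B(z+i\Delta/n)$. Then

$$2b_0-b_n-b_{-n}=\sum_{|i|<n}(n-|i|)(2b_i-b_{i+1}-b_{i-1})\ge\sum_{|i|<n}\frac{n-|i|}{n^2}\,v^\top\Big(P_\epsilon+\frac inA\Big)^{-1}v.$$

The last weights are symmetric and sum to one. Since $Q\mapsto v^\top Q^{-1}v$ is convex, Eq. (13) holds for every v.

Thus $\phi=\sup B-B$ is an even ε-regularizer with $\sup\phi\le\sup B\le\kappa_\Psi(\epsilon)$. By Definition 1, both inequalities are equalities.

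Finally, replace φ by its lower semicontinuous envelope. This preserves evenness and the bounds $0\le\phi\le\kappa_\Psi(\epsilon)$. To verify Eq. (4), approach its two endpoints along sequences that realize the envelope. Their midpoints converge to (u, P), and the right side of Eq. (4) is continuous. ∎

### B. Proof of Lemma 3

We omit the indices k and λ. Fix an active iteration t and put $x=\lambda\bar g_t$, so that $\|x\|\le\delta\epsilon$. Write $z_t=(u_t,P_t)$ and $y_t=\langle x,u_t\rangle$. We claim that

$$\min J_t\ge\min J_{t-1}+y_t+\delta y_t^2. \tag{14}$$

This is clear if x = 0. Otherwise, fix $z=(u,P)\in\mathcal K_k$ and set

$$q=x^\top(P_t)_\epsilon x,\quad q'=x^\top P_\epsilon x,\quad m=\max(q,q'),\quad \Delta=\|P-P_t\|_F,$$

$$c=\frac{\langle x,u-u_t\rangle^2}{2m}+\Delta^2.$$

For every Q on the segment between $(P_t)_\epsilon$ and $P_\epsilon$, the Cauchy–Schwarz inequality gives $\|u-u_t\|_{Q^{-1}}^2\ge\langle x,u-u_t\rangle^2/m$. By Eq. (4), the function

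$$f(s)=J_{t-1}\big(z_t+s(z-z_t)\big)-cs^2$$

is therefore midpoint convex on [0, 1]. As $z_t$ minimizes $J_{t-1}$, for $s=2^{-j}$ we have

$$f(0)-cs^2\le f(s)\le(1-s)f(0)+sf(1).$$

Letting j → ∞ gives f(1) ≥ f(0), that is, $J_{t-1}(z)\ge\min J_{t-1}+c$. Using $|q-q'|\le\|x\|^2\Delta$, we obtain

$$\begin{aligned}
J_t(z)-\min J_{t-1}&\ge c+\langle x,u\rangle+\alpha q'\\
&\ge y_t-m/2+\alpha q'+\Delta^2\\
&\ge y_t+(\alpha-\tfrac12)q-\alpha\|x\|^2\Delta+\Delta^2\\
&\ge y_t+2\delta q-\alpha^2\|x\|^4/4.
\end{aligned}$$

The third line follows by treating q′ ≥ q and q′ < q separately. Now $\alpha\le3/2$ and $\|x\|^4\le\delta^2\epsilon^2\|x\|^2\le\delta q$. Also $y_t^2\le q$, because $u_tu_t^\top\preceq(P_t)_\epsilon$. This proves Eq. (14).

Since $|\delta y_t|\le1/2$, we have $-\log(1-\delta y_t)\le\delta(y_t+\delta y_t^2)$. Summing over t and using $J_0=\psi$ completes the proof. ∎

### C. Proof of Theorem 1

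**The iterates are well defined.** Let $\theta_t=\sum_{i\le t}\bar g_i$. Evenness and Eq. (4) give

$$\phi_k(u,P)-\phi_k(0,P)\ge\|u\|^2/4. \tag{15}$$

Comparing the minimizer $(u_t,P_t)$ with $(0,P_t)$ yields $\|u_t^{k,\lambda}\|\le4\lambda\|\theta_{t-1}\|$. Hence $w_1=0$, and $w_t=0$ whenever $h_{t-1}=0$. Otherwise, active learners have $\lambda\le1/h_{t-1}$ and $0<W_{t-1}\le(3/2)^{t-1}$. The series in Step 2 thus converges absolutely.

**Reduction to wealth.** We may assume $G_T>0$. Put $\omega_{k,\lambda}=\eta\delta\pi_k/(4\lambda)$. Steps 2 and 4 give

$$\sum_{t\le T}\langle\bar g_t,w_t\rangle=\sum_{k,\lambda}\omega_{k,\lambda}(1-W_T^{k,\lambda}).$$

Since $\|g_t-\bar g_t\|\le h_t-h_{t-1}$, Eq. (1) implies

$$R_T(\hat w)\le\sum_{k,\lambda}\omega_{k,\lambda}(1-W_T^{k,\lambda})-\langle\theta_T,\hat w\rangle+D(h_T-h_0). \tag{16}$$

**Total wealth lost.** By Eq. (15), $\psi_k$ has a minimizer with u = 0. Apply Lemma 3 to this point, up to the last active iteration not exceeding T. This gives $\log W_T^{k,\lambda}\ge-2\delta\alpha\lambda^2G_T^2$, which also holds for a learner that was never active.

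With $\sigma=\sqrt{3/2}\,G_T$, it follows that $(1-W_T^{k,\lambda})_+\le\min(1,\lambda^2\sigma^2)$. Splitting the grid at λ = 1/σ gives two geometric series, so

$$\sum_\lambda\frac{\min(1,\lambda^2\sigma^2)}\lambda\le\frac{2(1+\delta)\sigma}\delta\le\frac{4G_T}\delta.$$

Therefore

$$\sum_{k,\lambda}\omega_{k,\lambda}(1-W_T^{k,\lambda})_+\le\eta G_T. \tag{17}$$

Eqs. (16) and (17) settle the case $\hat w=0$.

**The selected learner.** For $\hat w\ne0$, put $u=\hat w/r$ and $P=H^{-1}/\mathrm{Tr}H^{-1}$. Then $u^\top P^{-1}u=1$, so $(u,P)\in\mathcal K$. The number $U=\langle M_T,P_\epsilon\rangle$ satisfies

$$r\sqrt U=\|\hat w\|_H\sqrt{F_T^\epsilon(H)}. \tag{18}$$

Take a learner of level k with $\lambda h_T\le\delta\epsilon$, and denote its weight and final wealth by ω and W. It is active throughout. Since $\sum_t\bar g_t\bar g_t^\top\preceq M_T$ and $0\le\psi_k\le\kappa_\Psi(\epsilon)+1$, Lemma 3 gives

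$$-\langle\theta_T,\hat w\rangle\le\frac r{\delta\lambda}\log W+r\alpha\lambda U+\frac{r(\kappa_\Psi(\epsilon)+1)}\lambda.$$

For all y, ω, W > 0, maximizing over W shows that

$$y\log W-\omega(W-1)_+\le y\log_+(y/\omega).$$

Here $y=r/(\delta\lambda)$, and $y/\omega=4r/(\delta^2\eta\pi_k)$ does not depend on λ. By Eq. (17), the sum in Eq. (16) is at most $\eta G_T-\omega(W-1)_+$. Hence

$$R_T(\hat w)\le\eta G_T+r\Big(\alpha\lambda U+\frac\Gamma\lambda\Big)+D(h_T-h_0).$$

Choose the largest grid point $\lambda\le\min\{\sqrt{\Gamma/(\alpha U)},\ \delta\epsilon/h_T\}$. Then

$$\alpha\lambda U+\frac\Gamma\lambda\le(2+\delta)\sqrt{\alpha\Gamma U}+\frac{(1+\delta)\Gamma h_T}{\delta\epsilon}.$$

Finally, $(2+\delta)\sqrt\alpha\le\sqrt2(1+\delta/2)(1+2\delta)\le\sqrt2(1+3\delta)$. With Eq. (18), this proves Eq. (5).

**The Euclidean bound.** Repeat the preceding step at level 0. Use $r=\|\hat w\|\le D$, P = 0, ε = 1 and $U=G_T^2$, and replace Γ by

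$$\Gamma_0=1+\frac1\delta\log_+\frac{8r}{\delta^2\eta}\le1+\frac{8D}{\delta^3\eta}.$$

If $h_0=0$, then $h_T\le G_T$. Using $\sqrt{\Gamma_0}\le\Gamma_0$, we obtain

$$R_T(\hat w)\le\big[\eta+D+(4+2/\delta)D\Gamma_0\big]G_T.$$

Since $D\le D^2/(2\eta)+\eta$, the first inequality of Eq. (6) follows. The second holds because $\mathrm{Tr}S\le1$ implies $S^{-1}\succeq I$. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let ρ be attainable. For a fixed gradient sequence, let Λ be the expected total loss of the algorithm.

**The capacity bound.** By Eqs. (7) and (18), and because $G_T\le\epsilon^{-1}\sqrt{\langle M_T,P_\epsilon\rangle}$, every pair that generates $\mathcal K$ satisfies

$$\Lambda-r\sum_t\langle g_t,u\rangle\le(\rho r+\eta/\epsilon)\sqrt{\langle M_T,P_\epsilon\rangle}+K. \tag{19}$$

This condition on (u, P) is closed and convex, so it holds throughout $\mathcal K$.

By Lemma 1, choose a martingale of some length T, with u-steps of norm at most τ and energy $\mathcal E\ge\kappa_\Psi(\epsilon)-\tau$. Put $c=\epsilon^2/\tau$ and use the gradients

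$$g_t=-c\,(P_{t-1})_\epsilon^{-1}(u_t-u_{t-1}).$$

They have norm at most one and conditional mean zero, so $\mathbb E\Lambda=0$. The matrix $g_tg_t^\top$ is determined by $\xi_1,\dots,\xi_{t-1}$. The martingale property therefore gives

$$-\mathbb E\sum_t\langle g_t,u_T\rangle=2c\,\mathcal E,\qquad \mathbb E\langle M_T,(P_T)_\epsilon\rangle=2c^2\mathcal E.$$

Apply Eq. (19) on each path with $(u,P)=(u_T,P_T)$. By Jensen's inequality,

$$2r\mathcal E\le(\rho r+\eta/\epsilon)\sqrt{2\mathcal E}+K/c.$$

Letting τ → 0 proves the first claim.

**The logarithmic bound.** This is the usual one-dimensional obstruction for parameter-free learning (see [7, 18]), adapted to Eq. (7). Fix $P\in\mathcal P$, with largest eigenvalue $p\ge1/d\ge\epsilon^2$ and corresponding unit eigenvector e. Let $g_t=\xi_te$ and $Z_T=T^{-1/2}\sum_t\xi_t$. The targets 0 and $\pm r\sqrt p\,e$ give

$$\Lambda\le\eta\sqrt T+K-r\sqrt{pT}\,\big(|Z_T|-\sqrt2\rho\big)_+.$$

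Take expectations, divide by $\sqrt T$ and let T → ∞. For a standard Gaussian Z, the central limit theorem yields

$$\frac{\eta\sqrt d}r\ge\Pr\big(|Z|\ge\sqrt2\rho+1\big)\ge\frac12e^{-(\rho+\sqrt2)^2}.$$

The last step integrates the density over $\sqrt2\rho+1\le|z|\le\sqrt2\rho+2$. This proves the second claim. ∎

**Corollary 1.** Put $A=\log(r/\eta)$. In both regimes, $A\ge k\log2$.

For Eq. (8), the choice δ = 1/2 gives $\Gamma=O(\kappa_\Psi(\epsilon)+A)$. Theorem 2 gives both $\rho^*\ge\sqrt{2\kappa_\Psi(\epsilon)}-1$ and $\rho^*\ge\sqrt{A/2+\log5}-\sqrt2$, where $A\ge\log400$. These two estimates imply the matching lower bound.

For the last statement, take $\delta=\sqrt{A/\kappa_\Psi(\epsilon)}\to0$. Then $\Gamma=\kappa_\Psi(\epsilon)\,(1+O(\delta\log(1/\delta)))$, while $\rho^*\ge\sqrt{2\kappa_\Psi(\epsilon)}-1$. ∎

### E. Proof of Theorem 3

We write Ent for Shannon entropy and $\mathcal I$ for mutual information. Both parts use

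$$\chi(x)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

We have $\chi(x)\ge x^2/2$ for $|x|\le1$, and $\chi(x)\le x^2/(2(1-x^2))$ for $|x|<1$.

**Part (a).** We first represent each point of $\mathcal K$ by a random vector. Every $(u,P)\in\mathcal K$ has a finite convex decomposition $P=\sum_ip_iv_iv_i^\top$ with $v_i\in V$. Since $uu^\top\preceq P$, we can write $u=\sum_ip_ic_iv_i$ with $\sum_ip_ic_i^2\le1$.

Let $(v,s)=(v_i,1/c_i)$ with probability $p_ic_i^2$. With the remaining probability, let s = 0 and let v be any point of V. Then

$$\mathbb E[sv]=u,\qquad \mathbb E[s^2vv^\top]\preceq P,\qquad \mathbb Es^2\le1.$$

Round s without bias to a neighboring point $\tilde s$ of the grid $\{0\}\cup\{\pm\gamma\epsilon(1+\gamma)^j:j\ge0\}$. The conditional variance is at most $\gamma^2(s^2+\epsilon^2)/4$, so $\mathbb E\tilde s^2\le3/2$. Let $X=\tilde sv$ and $Y=X+\epsilon Z$, where Z is an independent standard Gaussian vector. Then

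$$\mathbb EY=u,\qquad \mathbb E[YY^\top]\preceq(1+\gamma)P_\epsilon.$$

Now apply this construction to the terminal point of a dyadic martingale. Write $u_t-u_{t-1}=\xi_ta_t$ and $Q=(P_{t-1})_\epsilon$. Conditionally on $\xi_{<t}$, we have $\mathbb E[\xi_tY]=a_t$ and $\mathbb E[YY^\top]\preceq(1+\gamma)Q$. Let $b=\mathbb E[\xi_t\mid Y,\xi_{<t}]$. Under the same conditioning,

$$\|a_t\|_{Q^{-1}}^4=\big(\mathbb E[b\,\langle Q^{-1}a_t,Y\rangle]\big)^2\le(1+\gamma)\,\|a_t\|_{Q^{-1}}^2\,\mathbb Eb^2.$$

Also, $\mathcal I(\xi_t;Y\mid\xi_{<t})=\mathbb E\chi(b)\ge\mathbb Eb^2/2$. The chain rule gives

$$\mathcal E\le(1+\gamma)\,\mathcal I(\xi;Y). \tag{20}$$

It remains to bound this information. A maximal ε-separated subset of V is an ε-net with at most $N(V,\epsilon)$ points. Choose a net point, with a suitable sign, to obtain v′ with $\|v-v'\|^2\le2\epsilon^2$. Put $X'=\tilde sv'$. By data processing and the formula for the divergence between two Gaussians,

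$$\mathcal I(\xi;Y)\le\mathrm{Ent}(X')+\mathcal I(X;Y\mid X')\le\mathrm{Ent}(X')+\frac{\mathbb E\|X-X'\|^2}{2\epsilon^2}\le\mathrm{Ent}(X')+\frac32.$$

The vector X′ is determined by a net point, a sign in {0, ±1}, and the grid index j, where j = 0 if $\tilde s=0$. We have $\gamma\epsilon(1+\gamma)^j\le\max(|\tilde s|,1)$, and the right side has mean at most 2. Jensen's inequality gives

$$\mathbb Ej\le\frac2\gamma\log\frac2{\gamma\epsilon}.$$

A nonnegative integer variable j has entropy at most $1+\log(1+\mathbb Ej)$. Hence

$$\mathrm{Ent}(X')\le\log N(V,\epsilon)+\log3+1+\log(1+\mathbb Ej).$$

Since $3/2+\log3+1<4$, Eq. (20) and Lemma 1 prove part (a).

**Part (b).** Put $\sigma^2=\epsilon^2/(\gamma p)$ and $\beta=(2\epsilon/\gamma)\sqrt{d/p}$. Let $V_0\subseteq V$ be a β-separated set of size $N=N(V,\beta)$. We may assume N ≥ 2.

Each pair $(\sqrt p\,v,P_v)=(P_v^{1/2}v,P_v)$ belongs to $\mathcal K$, by continuity of the matrix square root. For a probability vector μ on $V_0$, define

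$$z(\mu)=\sum_v\mu_v(\sqrt p\,v,P_v),\qquad m=\sum_v\mu_vv,\qquad \Sigma=\sum_v\mu_vvv^\top.$$

Fix 0 < τ < 1 and start from the uniform distribution. Stop as soon as the second largest eigenvalue of Σ is below σ². Otherwise, choose a unit vector $e\perp m$ in the span of two leading eigenvectors. Then Πe = e and $\nu=e^\top\Sigma e\ge\sigma^2$. Move with equal probabilities to one of

$$\mu_v^\pm=\mu_v\big(1\pm\tau\langle e,v\rangle\big).$$

Both are probability vectors because $e\perp m$. Thus z(μ), truncated at any finite time, is a dyadic martingale.

Its u-step is $\pm\tau\sqrt p\,\Sigma e$, and its current matrix satisfies $e^\top P_\epsilon e=p\nu+\epsilon^2\le(1+\gamma)p\nu$. By Cauchy–Schwarz, the move contributes at least $\tau^2\nu/(2(1+\gamma))$ to the energy.

The same move lowers the expected entropy of μ by

$$\sum_v\mu_v\,\chi(\tau\langle e,v\rangle)\in\Big[\frac{\tau^2\nu}2,\ \frac{\tau^2\nu}{2(1-\tau^2)}\Big].$$

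The lower endpoint is at least $\tau^2\sigma^2/2$, so the expected number of moves is finite. The upper endpoint shows that the energy is at least $(1-\tau^2)/(1+\gamma)$ times the expected total decrease of entropy.

At stopping, let $e_1$ be a leading unit eigenvector of Σ. Then $\sum_v\mu_v\,\mathrm{dist}(v,e_1)^2\le d\sigma^2$. At most one point of $V_0$ lies within β/2 of $e_1$, and the other points have total mass at most $4d\sigma^2/\beta^2=\gamma$. The final entropy is therefore at most $\log2+\gamma\log N$.

Let the truncation time tend to infinity, and then let τ → 0. Lemma 1 gives

$$\kappa_\Psi(\epsilon)\ge\frac{(1-\gamma)\log N-\log2}{1+\gamma}\ge(1-2\gamma)\log N-\log2.\qquad∎$$

### F. Proofs of Lemma 2, Corollary 2 and Table 1

**Lemma 2.** Diagonalizing the factors proves the hypothesis of part (a). For part (b), let τ → 0 in $H^{-1}=\bigotimes_i(a_ia_i^\top+\tau I)$. Inner products multiply under tensor products, so

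$$\max_i\mathrm{dist}(a_i,a_i')^2\le\mathrm{dist}\Big(\bigotimes_ia_i,\bigotimes_ia_i'\Big)^2\le\sum_i\mathrm{dist}(a_i,a_i')^2.$$

The unit sphere of $\mathbb R^n$ has a Euclidean β-net with at most $2n(1+2/\beta)^{n-1}$ points [22, Proposition 2.1]. For n ≥ 2 and β ≤ 1, this is at most $(12/\beta)^{n-1}$. A product of $\beta/(2\sqrt q)$-nets is a β/2-net of V, which gives the upper bound.

By volume comparison, the unit ball of $\mathbb R^{n-1}$ contains at least $(2\beta)^{-(n-1)}$ points with pairwise distances above 2β. For two such points x and x′, the lines through (1, x) and (1, x′) have distance at least $\|x-x'\|/2>\beta$. Taking products gives the lower bound. ∎

**Corollary 2.** The exponent follows from Lemma 2, Theorem 3, and Eqs. (10) and (11). For the second statement, take γ = 1/4. The upper bound is $O(s\log(1/\epsilon)+\log L)$, and $L\le d\le1/\epsilon$. The lower bound is

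$$\kappa_\Psi(\epsilon)\ge\frac s2\log\frac1{16\epsilon\sqrt d}-\log2\ge\frac s4\log\frac1\epsilon,$$

where we used $16\epsilon\sqrt d\le\sqrt\epsilon/2$ and s ≥ 2. ∎

**Table 1.** The Kronecker row is Lemma 2. In every other row, the sets V below are finite unions of unit spheres of (s + 1)-dimensional subspaces. Hence $\log N(V,\beta)=s\log(1/\beta)+O(1)$ as β → 0. It suffices to check the two hypotheses of Theorem 3.

*Banded inverse, including the diagonal case b = 0.* Let V consist of the unit vectors supported on b + 1 consecutive coordinates. The columns of the Cholesky factor of $H^{-1}$ have such supports, which gives (a). The matrices $H^{-1}=vv^\top+\tau I$, with τ → 0, give (b) with Π = I and p = 1.

*Scalar plus low rank.* By the spectral theorem, $H^{-1}$ is a nonnegative combination of orthogonal projections whose kernels have dimension j ≤ ℓ. Let Y be a d × j matrix whose columns form an orthonormal basis of such a kernel. The quadratic form of the projection is

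$$x\mapsto\det\big([Y,x]^\top[Y,x]\big).$$

By the Cauchy–Binet formula, this is a sum of squares of linear forms, each involving at most j + 1 coordinates. So (a) holds with the (ℓ + 1)-sparse unit vectors.

For (b), let Π project onto the first ℓ + 1 coordinates, and let V be the unit sphere of its range. Take $H=I+\tau(\Pi-vv^\top)$ with τ → ∞. This gives $P_v=(I-\Pi+vv^\top)/(d-\ell)$ and $p=1/(d-\ell)$.

*One-sided Kronecker.* Part (a) holds with the unit vectors $a\otimes e_j$, j ≤ n. Part (b) holds with $v=a\otimes e_1$, $\Pi=I\otimes e_1e_1^\top$, $P_v=aa^\top\otimes I_n/n$ and p = 1/n.

*Tridiagonal or unconstrained.* Let V be the whole unit sphere, so that (a) is immediate. If v has no zero entries, the matrix

$$A=\sum_{i<d}(v_{i+1}e_i-v_ie_{i+1})(v_{i+1}e_i-v_ie_{i+1})^\top$$

is tridiagonal and PSD, with kernel $\mathbb Rv$. The normalized inverse of $A+\tau I$ tends to $vv^\top$ as τ → 0. Such vectors v are dense in V, so (b) holds with Π = I and p = 1. ∎
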